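# NECESSARY AND SUFFICIENT CONDITIONS FOR THE EXISTENCE OF A CONSISTENT ESTIMATOR IN AN ERRORS-IN-VARIABLES LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the smallest eigenvalue of the true design must grow in order that a functional errors-in-variables linear regression can be estimated consistently by any method. Suppose that this eigenvalue is known to be at least of order $\ell_m$, where $m$ is the sample size. For errors with four moments, a consistent estimator exists if and only if $\sum(\ell_m/m)^2=\infty$. For identically distributed errors with two moments, it exists if and only if $\sum\ell_m^{1/2}m^{-3/2}=\infty$. We find the criterion for every order of moments from two upward, with and without identical distributions. In each case it also gives strong consistency, and it is strictly weaker than the sufficient conditions obtained by Shklyar for the total least squares estimator.

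*2020 Mathematics Subject Classification.* Primary 62J05, 62F12; Secondary 62H12, 60G30.

*Key words and phrases.* Errors in variables, functional model, total least squares, existence of consistent estimators, heavy tails.

## 1. Introduction

We study the functional errors-in-variables model

$$
b_i=a_i^0X_0+\tilde b_i,\qquad a_i=a_i^0+\tilde a_i,\qquad i=1,2,\dots
\tag{1}
$$

The rows $a_i^0\in\mathbb R^{1\times n}$ are nonrandom and unknown, and their sequence is called the *design*. The rows $\tilde a_i,\tilde b_i$ are random errors. The matrix $X_0\in\mathbb R^{n\times d}$ has to be recovered from the first $m$ pairs $(a_i,b_i)$. Let $A_0$ be the matrix with rows $a_1^0,\dots,a_m^0$, and put

$$
\lambda_m=\lambda_{\min}(A_0^\top A_0).
$$

When the regressors are observed exactly, the consistency problem has a final answer. Least squares is consistent, weakly or strongly, precisely when $\lambda_m\to\infty$ [4, 11]. For model (1), successively weaker sufficient conditions for the consistency of the total least squares (TLS) estimator were found by Gleser [6], Gallo [5], Kukush and Van Huffel [10], and Shklyar [17, 18]. Shklyar's conditions involve the design only through $\lambda_m$. This raises the question of how much growth of $\lambda_m$ is required by the problem itself, whatever the estimator.

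We answer this question under each of the moment assumptions used in [17]. Three features of the answer should be noted.

First, the familiar order $\sqrt m$ is not the limit. With four moments, strongly consistent estimation is possible at $\lambda_m\asymp\sqrt{m/\log m}$, where TLS fails even for Gaussian errors.

Second, weak and strong consistency require the same growth.

Third, with fewer than four moments, it matters whether the errors are identically distributed. Under a finite variance alone, $\lambda_m\asymp m/\log^2m$ suffices for identically distributed errors, whereas $\lambda_m\asymp m$ does not suffice for errors that are only independent.

Section 2 introduces the assumptions and the estimators, and Section 3 reviews earlier work. The theorems are stated and proved in Section 4. The lemmas used in the proofs are collected in Section 5.

## 2. The model and estimators

### 2.1. Model

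Put $p=n+d$ and

$$
c_i=(a_i,b_i),\qquad c_i^0=a_i^0[I_n\ X_0],\qquad \tilde c_i=c_i-c_i^0.
$$

The first $m$ of these rows form the matrices $C$, $C_0$, and $\widetilde C$. As in [17], we assume:

**(G.1)** the rows $\tilde c_i$ are independent;

**(G.2)** $\mathsf E\,\tilde c_i=0$ and $\mathsf E\,\tilde c_i^\top\tilde c_i=\Sigma$, where $\Sigma$ is known and may be singular.

For $r\ge1$, let $\mathcal E_r$ be the class of error sequences that satisfy (G.1), (G.2), and $\sup_i\mathsf E\|\tilde c_i\|^{2r}<\infty$. Let $\mathcal I_r\subset\mathcal E_r$ consist of the identically distributed sequences. Let $\mathcal G$ consist of the Gaussian sequence alone.

A *minorant* is a nondecreasing sequence $\ell=(\ell_m)$ with $\ell_1\ge1$. By $\mathcal D(\ell)$ we denote the class of designs such that

$$
\liminf_{m\to\infty}\lambda_m/\ell_m>0.
$$

The other eigenvalues and the sizes of individual rows are unrestricted.

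An *estimator* is a sequence of Borel functions $\widehat X_m(c_1,\dots,c_m)$. It is *consistent on* $(\mathcal D,\mathcal E)$ if $\widehat X_m\to X_0$ in probability for every $X_0$, every design in $\mathcal D$, and every error sequence in $\mathcal E$. It is *strongly consistent* if the convergence is almost sure. No uniformity is required.

The negative results use the following condition.

**(N)** $\operatorname{rank}\Sigma\ge2$, and the upper left $n\times n$ block of $\Sigma$ is nonzero.

This excludes only exactly observed regressors and errors confined to a single line.

Let $X^0_{\rm ext}=\binom{X_0}{-I_d}$, and let $V_0$ be its column space. The condition

**(G.3)** $\operatorname{rank}(\Sigma X^0_{\rm ext})=d$

of [17] is imposed only where it is mentioned. Both (N) and (G.3) hold if $\Sigma$ is nonsingular.

The matrix $[I_n\ X_0]$ has kernel $V_0$, and its $n$ singular values are at least 1. Hence, for every positive diagonal matrix $W$,

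$$
\|W^{1/2}C_0x\|^2\ge\lambda_{\min}(A_0^\top WA_0)\operatorname{dist}^2(x,V_0),\qquad x\in\mathbb R^p.
\tag{2}
$$

Our estimators first produce a $d$-dimensional subspace $\widehat V$. If $\widehat V$ is the column space of a matrix $\binom{X}{-I_d}$, the estimate is $X$; otherwise it is 0. If the largest distance from a unit vector of $\widehat V$ to $V_0$ tends to zero, then the estimate tends to $X_0$ [17, Lemma 5.8].

### 2.2. Row-weighted estimators

Let $w_1\ge w_2\ge\dots>0$ and $W=\operatorname{diag}(w_1,\dots,w_m)$. Put

$$
S_m=\sum_{i=1}^m w_i(c_i^\top c_i-\Sigma).
\tag{3}
$$

For the *weighted spectral estimator*, $\widehat V$ is spanned by orthonormal eigenvectors of $S_m$ belonging to its $d$ smallest eigenvalues.

The *weighted TLS estimator* is TLS applied to $W^{1/2}C$. Its subspace is spanned by generalized eigenvectors of the pair $\langle C^\top WC,\Sigma\rangle$ belonging to the $d$ smallest generalized eigenvalues [17, 18]. It requires $\Sigma$ only up to a scalar factor.

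### 2.3. The comparison estimator

This estimator is intended for identically distributed errors. It compares the early residuals with a much longer sample of residuals. At the true parameter, all residuals have the same law.

The columns of $X_0$ are estimated separately, so let $d=1$. A *loss* is a bounded, even, Lipschitz function $\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$. A *score* is a finite sequence of losses. Given scores $(f_{h,i})_i$, $h=1,2,\dots$, define the losses

$$
F_h=\sum_i f_{h,i},\qquad G_h=\sum_i f_{h,i}^2,\qquad H_h=F_h+h(1+G_h).
$$

Choose increasing integers $m_k$ such that $m_k$ exceeds the lengths of the first $k$ scores and

$$
\sqrt{m_k}\ge2^k\Big(k^3+\sum_{h\le k}\|H_h\|_\infty\Big).
\tag{4}
$$

For unit vectors $x\in\mathbb R^p$, put

$$
\begin{aligned}
D_k(x)&=\frac1{m_k}\sum_{i\le m_k}\min\{(c_ix)^2,k^2\}-x^\top\Sigma x,\\
T_{h,k}(x)&=\sum_i f_{h,i}(c_ix)-\frac1{m_k}\sum_{i\le m_k}H_h(c_ix),\\
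Q_k(x)&=\max\{kD_k(x),\,T_{1,k}(x),\dots,T_{k,k}(x)\}.
\end{aligned}
\tag{5}
$$

The function $Q_k$ is continuous in $x$ and in the data, so it has a Borel minimizer $\hat x_k$ on the unit sphere. For $m_k\le m<m_{k+1}$, the *comparison estimator* takes $\widehat V$ to be the span of $\hat x_k$. For $m<m_1$ the estimate is 0. The scores are specified in Section 4.

## 3. Known results concerning consistency

Gleser [6] assumes that $m^{-1}A_0^\top A_0$ has a nonsingular limit. With four moments, Gallo [5] and Kukush and Van Huffel [10] need only $\lambda_m/\sqrt m\to\infty$ and $\lambda_m^2/\lambda_{\max}(A_0^\top A_0)\to\infty$. The second condition is removed in the following result, which is the closest to ours.

**Theorem 3.1** (Shklyar [17, 18]). *Let the errors belong to $\mathcal E_r$, and let* (G.3) *hold. The TLS estimator is*

1. *consistent if $1\le r\le2$ and $\lambda_m/m^{1/r}\to\infty$;*
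2. *strongly consistent if $1\le r\le2$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$;*
3. *strongly consistent if $r\ge2$ and $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r<\infty$ for some $m_0$.*

TLS itself cannot go below the order $\sqrt m$. Take $n=d=1$, $\Sigma=I$, Gaussian errors, and $\lambda_m=o(\sqrt m)$. Then $m^{-1/2}(C^\top C-mI)$ converges in law to a rotation-invariant Gaussian symmetric matrix. The direction of the TLS line is therefore asymptotically uniform.

If the whole design may change with the sample size, the order $\sqrt m$ is a barrier for all procedures. See Cai and Zhang [1] for singular subspaces, and Mikusheva and Sun [12] for the related model with many instruments. Those bounds do not settle the problem in the setting of Theorem 3.1, where one infinite sequence is observed row by row.

Several ideas used below come from other work.

* Bounding the cross term after normalization by the design is the device of [17].
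* Our Gaussian lower bound is a calculation for random translates, where fourth-power summability of the shifts is a known condition; see Okazaki and Sato [13].
* Moving variance between the regressors and the errors goes back to Reiersøl [15]. Rare large values are used for lower bounds in [3], and randomly located signals in [8].
* Comparing parts of a sample to identify a linear relation is reminiscent of [16].
* Lemma 5.5 and its sampling argument are a version of the structural theorem of Clarkson, Wang, and Woodruff [2].

## 4. Main results

**Theorem 4.1.** *Assume* (N). *Let $\ell$ be a minorant, and let $\mathcal E$ be one of the classes in the table. The following statements are equivalent.*

1. *There is a consistent estimator on $(\mathcal D(\ell),\mathcal E)$.*
2. *There is a strongly consistent estimator on $(\mathcal D(\ell),\mathcal E)$.*
3. *The minorant satisfies the condition in the corresponding row.*

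| Case | Class of errors | Condition |
|---|---|---|
| (a) | $\mathcal G$, or $\mathcal I_r$ or $\mathcal E_r$ with $r\ge2$ | $\sum_m(\ell_m/m)^2=\infty$ |
| (b) | $\mathcal E_r$, $1<r<2$ | $\sum_m(\ell_m/m)^{r/(r-1)}=\infty$ |
| (c) | $\mathcal E_1$ | $\sup_m\ell_m/m=\infty$ |
| (d) | $\mathcal I_r$, $1\le r<2$ | $\sum_m\ell_m^{r/2}m^{-3/2}=\infty$ |

*The implication $3\Rightarrow2$ does not require* (N).

For example, let $s=\min(r,2)$ and $\ell_m\asymp m^{1/s}(\log m)^{-\gamma}$. The four conditions become

$$
\gamma\le\tfrac12,\qquad\gamma\le1-\tfrac1r,\qquad\gamma<0,\qquad\gamma\le\tfrac2r .
$$

Theorem 3.1 needs $\gamma<0$ for consistency and $\gamma<-1/s$ for strong consistency. For irregular designs the difference is much larger. Condition (a) holds whenever $\limsup\ell_m/\sqrt m>0$, which permits arbitrarily slow growth along a subsequence.

The next two theorems give estimators that attain these limits.

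**Theorem 4.2.** *Let $1\le s\le2$, and let the errors belong to $\mathcal E_s$. Suppose that*

$$
\sum_i w_i^s<\infty,\qquad\lambda_{\min}(A_0^\top WA_0)\to\infty.
$$

*Then the weighted spectral estimator is strongly consistent. Under* (G.3), *so is the weighted TLS estimator. The first assertion also holds for row-dependent covariance matrices $\Sigma_i$, with $\Sigma_i$ in place of $\Sigma$ in* (3).

For identically distributed errors, neither the number of moments nor the particular minorant has to be known.

**Theorem 4.3.** *Let $\mathcal L$ be a countable family of minorants, for instance all computable integer-valued ones. There are scores, depending only on $\mathcal L$, such that the comparison estimator is strongly consistent on $(\mathcal D(\ell),\mathcal I_r)$ for every $\ell\in\mathcal L$ and every $r\ge1$ that satisfy the corresponding condition* (a) *or* (d).

*For designs that also satisfy $\lambda_{\max}(A_0^\top A_0)=o(m)$, the term $kD_k$ may be omitted from* (5). *The estimator then requires no knowledge of $\Sigma$.*

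Countability cannot be dropped. In particular, Theorem 4.1 cannot be restated with the unknown $\lambda_m$ in place of a minorant.

**Theorem 4.4.** *Assume* (N), *and let the errors be Gaussian. No estimator is consistent on the class of all designs with $\sum_m(\lambda_m/m)^2=\infty$.*

Throughout the proofs, $I_k=\{i:2^k\le i<2^{k+1}\}$ for $k\ge0$.

### Proof of Theorem 4.2

We allow covariance matrices $\Sigma_i$ until the last step. For a unit vector $x$,

$$
x^\top S_mx=\|W^{1/2}C_0x\|^2+2x^\top C_0^\top W\widetilde Cx+x^\top M_mx,
\qquad M_m=\sum_{i\le m}w_i(\tilde c_i^\top\tilde c_i-\Sigma_i).
$$

By Theorem 5.1, the martingale $M_m$ is bounded in $L^s$. Thus $\sup_m\|M_m\|<\infty$ almost surely.

*1. The cross term.* For a finite set $J$ of indices, keep only the rows with indices in $J$ in the matrices $W^{1/2}C_0$ and $W^{1/2}\widetilde C$. Project the columns of the second matrix orthogonally onto the column space of the first. Let $\eta(J)$ be the squared Frobenius norm of the result, and put $\eta_m=\eta(\{1,\dots,m\})$. Then

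$$
2|x^\top C_0^\top W\widetilde Cx|\le\tfrac12\|W^{1/2}C_0x\|^2+2\eta_m.
$$

The variable $\eta(J)$ is a sum of at most $np$ squares of variables $\sum_{i\in J}q_i\sqrt{w_i}\,\tilde c_{ij}$, with nonrandom $q_i$ and $\sum q_i^2=1$. Theorem 5.1 gives

$$
\mathsf E\,\eta(J)^s\le\mathrm{const}\cdot\max_{i\in J}w_i^s.
$$

The column space of a matrix lies in the orthogonal sum of the column spaces of its row blocks. Therefore, for $m\in I_k$,

$$
\eta_m\le\sum_{j\ge0}\eta(I_j)+\eta(\{2^k,\dots,m\}).
$$

The weights are nonincreasing, so $\sum_k2^kw_{2^k}^s<\infty$, and hence also $\sum_jw_{2^j}<\infty$. It follows that

$$
\sum_j\mathsf E\,\eta(I_j)<\infty,\qquad
\sum_k\sum_{m\in I_k}\mathsf E\,\eta(\{2^k,\dots,m\})^s<\infty.
$$

Thus $\sup_m\eta_m<\infty$ almost surely.

*2. The spectral estimator.* By Step 1 and (2), there is an almost surely finite $K\ge0$ such that, for all $m$ and all unit vectors $x$,

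$$
x^\top S_mx\ge\tfrac12\lambda_{\min}(A_0^\top WA_0)\operatorname{dist}^2(x,V_0)-K,
\tag{6}
$$

and $x^\top S_mx\le K$ if $x\in V_0$. By the minimax principle, the upper bound also holds for unit vectors $x\in\widehat V$. For these vectors, (6) gives

$$
\operatorname{dist}^2(x,V_0)\le 4K/\lambda_{\min}(A_0^\top WA_0)\to0.
$$

*3. The TLS estimator.* Under (G.3), there is $\kappa>0$ with $x^\top\Sigma x\ge\kappa\|x\|^2$ on $V_0$. Almost surely, $\widetilde C$ vanishes on the kernel of $\Sigma$. Hence, once $\lambda_m>0$, the equalities $Cx=0$ and $\Sigma x=0$ force $x\in V_0$ and then $x=0$. The pair $\langle C^\top WC,\Sigma\rangle$ is therefore definite.

The pair $\langle S_m,\Sigma\rangle$ has the same generalized eigenvectors in the same order. On $V_0$ we have $x^\top S_mx\le(K/\kappa)x^\top\Sigma x$. By the minimax principle for definite pairs [17, Theorem 5.2], this inequality also holds on $\widehat V$. Now (6) applies as before. ∎

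### Proof of Theorem 4.3

We may take $d=1$. Let $x_0$ be a unit vector spanning $V_0$, and let $e$ denote a generic error row. Put

$$
U_h(x)=\sum_i f_{h,i}(c_ix)-\mathsf E F_h(ex).
$$

Call a pair $(\ell,r)$ with $1\le r\le2$ *admissible* if it satisfies (d) when $r<2$, or (a) when $r=2$.

In Steps 1 and 2 we construct scores for one admissible pair. They depend only on the pair, and for every design in $\mathcal D(\ell)$ and all errors in $\mathcal I_r$ they satisfy

$$
\sup_h\mathsf E\,G_h(\|e\|)<\infty
\tag{7}
$$

and, on a single event of probability one,

$$
\liminf_{h\to\infty}h^{-3}U_h(x)>0\quad\text{for every unit vector }x\ne\pm x_0.
\tag{8}
$$

*1. Scores for $r=2$.* Take $z_m$ and $w_i$ from Lemma 5.3 with $s=2$. Choose $N=N(h)$ so that $\sum_{m\le N}z_m\ell_m/m\ge h^3$. For $i\le N$, put

$$
f_{h,i}(y)=\min\{w_iy^2,\tau_h\},\qquad\tau_h=h^3+h\sum_{i\le N}w_i.
$$

Then $G_h(y)\le y^4\sum_iw_i^2$, which gives (7). Moreover,

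$$
\sum_if_{h,i}(c_ix)\ge\min\Big\{\sum_{i\le N}w_i(c_ix)^2,\ \tau_h\Big\},
\qquad
\mathsf EF_h(ex)\le x^\top\Sigma x\sum_{i\le N}w_i.
$$

Thus $U_h(x)\ge\min\{x^\top S_Nx,\,h^3\}$ for $h\ge\|\Sigma\|$. Now (6) and Lemma 5.3 give (8).

*2. Scores for $1\le r<2$.* Condition (d) implies that $\ell$ is unbounded. For $j\ge0$, define

$$
N_j=\min\{m:\ell_m\ge4^j\},\qquad\alpha_j=2^{jr}N_j^{-1/2}.
$$

Since $\ell_m^{r/2}\le2^r\sum_{j:N_j\le m}2^{jr}$, a change in the order of summation gives

$$
\sum_m\ell_m^{r/2}m^{-3/2}\le\mathrm{const}\sum_j\alpha_j.
$$

Hence $\sum\alpha_j=\infty$. The sum still diverges over $J=\{j\ge1:\alpha_j\ge j^{-2}\}$. Choose finite sets $J_h\subset J\cap[h,\infty)$ with $\sum_{j\in J_h}\alpha_j\ge h^3$, and put

$$
\rho(y)=\frac{y^2}{1+y^2},\qquad
f_{h,i}(y)=\sum_{j\in J_h:\ N_j\ge i}\alpha_j\,\rho(2^{-j}y).
$$

Only finitely many $f_{h,i}$ are nonzero for each $h$. By Minkowski's inequality, and because $0<r<2$,

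$$
G_h(y)^{1/2}\le\sum_{j\in J_h}\alpha_j\sqrt{N_j}\,\rho(2^{-j}y)
\le\sum_{j\in\mathbb Z}2^{jr}\min\{1,4^{-j}y^2\}\le\mathrm{const}\,|y|^r.
$$

This proves (7).

To prove (8), write $U_h(x)=Z_h(x)+\sum_{j\in J_h}\alpha_jY_j(x)$, where

$$
Z_h(x)=\sum_if_{h,i}(\tilde c_ix)-\mathsf EF_h(ex),\qquad
Y_j(x)=\sum_{i\le N_j}\big[\rho(2^{-j}c_ix)-\rho(2^{-j}\tilde c_ix)\big].
$$

By Lemma 5.4 and (7), $\mathsf E\sup_x|Z_h(x)|$ is bounded in $h$. Thus $\sum_hh^{-2}\sup_x|Z_h(x)|$ is finite almost surely, and $\sup_x|Z_h(x)|=o(h^2)$.

Apply Lemma 5.6 with $N=N_j$ and $t=2^j$. For all unit vectors $x$,

$$
Y_j(x)\ge\tfrac12R_j(x)-\zeta_j(1+R_j(x)),\qquad
R_j(x)=\sum_{i\le N_j}\min\{1,4^{-j}(c_i^0x)^2\}.
$$

For $j\in J$ we have $\sqrt{N_j}\le j^22^{jr}$, whence

$$
\mathsf E\zeta_j\le\mathrm{const}\cdot j\big(2^{-j}+j^22^{-(2-r)j}\big).
$$

These bounds are summable, so $\zeta_j\to0$ almost surely along $J$.

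Fix a unit vector $x\ne\pm x_0$. By (2),

$$
R_j(x)\ge\min\{1,\ 4^{-j}\lambda_{N_j}\operatorname{dist}^2(x,V_0)\}.
$$

Since $N_j\to\infty$ and $\ell_{N_j}\ge4^j$, there is $\delta=\delta(x)>0$ with $R_j(x)\ge\delta$ for all large $j$. Therefore $Y_j(x)\ge\delta/4$ for all large $j\in J$, and

$$
U_h(x)\ge\delta h^3/4-o(h^2).
$$

The exceptional null sets do not depend on $x$, so (8) follows.

*3. One sequence of scores for all pairs.* For each $\ell\in\mathcal L$, choose countably many admissible values of $r$ so that every admissible value is at least as large as one of them. The classes $\mathcal I_r$ decrease in $r$, so it suffices to treat the resulting countable list of pairs. If the list is empty, there is nothing to prove.

Assign a pair to each $h$ so that every pair is used infinitely often. As the $h$th score, take the $h$th score of the assigned pair. If the design and the errors correspond to a pair in the list, then (7) and (8) hold along an infinite set of indices $h$.

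Let $\bar D_k$, $\bar T_{h,k}$, and $\bar Q_k$ be obtained from (5) by replacing each average over $i\le m_k$ with its expectation at fixed $x$. Lemma 5.4 and (4) give

$$
\mathsf E\sup_x|Q_k(x)-\bar Q_k(x)|\le\mathrm{const}\cdot2^{-k}.
$$

Hence this supremum tends to zero almost surely.

*4. The criterion at the true parameter.* Since $c_ix_0=\tilde c_ix_0$, we have $\bar D_k(x_0)\le0$ and

$$
\bar T_{h,k}(x_0)=U_h(x_0)-h(1+g_h),\qquad g_h=\mathsf EG_h(ex_0).
$$

The variable $U_h(x_0)$ has mean zero and variance at most $g_h$. By Chebyshev's inequality, it exceeds $h(1+g_h)$ with probability at most $h^{-2}$. This holds for every $h$, whichever pair is assigned to it.

By the Borel–Cantelli lemma, $\sup_k\bar Q_k(x_0)<\infty$ almost surely. Since $\hat x_k$ minimizes $Q_k$, there is an almost surely finite $K$ such that

$$
\bar Q_k(\hat x_k)\le K\quad\text{for all }k.
\tag{9}
$$

*5. Limit points.* Uniformly in $\theta\in\mathbb R$ and in unit vectors $x$,

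$$
\mathsf E\min\{(\theta+ex)^2,k^2\}\ge x^\top\Sigma x+\min\{\theta^2,1\}-o(1),\qquad k\to\infty.
\tag{10}
$$

Indeed, if $|\theta|\le k/2$, truncation lowers the expectation $\theta^2+x^\top\Sigma x$ by at most $4\,\mathsf E\big[\|e\|^2;\|e\|>k/2\big]$. If $|\theta|>k/2$, the left side is at least $(k/4)^2\,\mathsf P(\|e\|\le k/4)$, which tends to infinity.

By (9), $\bar D_k(\hat x_k)\le K/k$. Together with (10), this yields

$$
\frac1{m_k}\sum_{i\le m_k}\min\{(c_i^0\hat x_k)^2,1\}\to0.
\tag{11}
$$

This is the only step that needs the term $kD_k$. If $\lambda_{\max}(A_0^\top A_0)=o(m)$, then (11) holds automatically.

Let $\hat x_k\to x$ along a subsequence, and fix $h$. The loss $H_h$ is bounded and Lipschitz, so

$$
|H_h(\theta+y)-H_h(y)|\le\mathrm{const}\cdot\min\{|\theta|,1\}.
$$

By (11) and the Cauchy–Schwarz inequality, the averaged expectation in $\bar T_{h,k}(\hat x_k)$ tends to $\mathsf EH_h(ex)$ along the subsequence. Passing to the limit in (9), we obtain

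$$
U_h(x)\le K+h\big(1+\mathsf EG_h(\|e\|)\big)\quad\text{for every }h.
$$

Along the infinite set of indices from Step 3, the right side is $O(h)$ by (7). In view of (8), $x=\pm x_0$. The sphere is compact, so $\operatorname{dist}(\hat x_k,V_0)\to0$ almost surely. ∎

### Proof of Theorem 4.1

The implication $2\Rightarrow1$ is trivial. In cases (a)–(c), the implication $3\Rightarrow2$ follows from Lemma 5.3 and Theorem 4.2, with $s=2$ in case (a) and $s=r$ otherwise. In case (d) it follows from Theorem 4.3.

Now suppose that the condition in the table fails. We show that no estimator is consistent. In all four cases, the monotonicity of $\ell$ gives $\ell_m=O(m)$.

*1. Two values of the parameter.* By (N), the row space of $\Sigma$ contains linearly independent rows $u_0,u_1$, each with a nonzero entry among its first $n$ coordinates. Rescale them so that

$$
\Omega:=u_0^\top u_0+u_1^\top u_1\le\Sigma.
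$$

Choose rows $g_1,\dots,g_{n-1}$ with two properties. The rows $g_1,\dots,g_{n-1},u_0,u_1$ are linearly independent. For each $\nu\in\{0,1\}$, the projections of $g_1,\dots,g_{n-1},u_\nu$ onto the first $n$ coordinates form a basis. A generic choice has both properties.

The span of $g_1,\dots,g_{n-1},u_\nu$ is then the row space of a matrix $[I_n\ X^{(\nu)}]$, and $X^{(0)}\ne X^{(1)}$.

*2. Reduction to random sequences.* Given numbers $\xi_i$, define the true rows under the parameter $X^{(\nu)}$ as follows. The even rows are $c_{2i}^0=\xi_iu_\nu$. The odd rows run periodically through $g_1,\dots,g_{n-1}$; they are zero if $n=1$. In the basis chosen above, the Gram matrix of the design is diagonal. Thus, for some $\kappa>0$ and all large $m$,

$$
\lambda_m\ge\kappa\min\Big\{m,\sum_{i\le m/2}\xi_i^2\Big\}.
\tag{12}
$$

Put $t_k=\ell_{2^{k+3}}$. If $m\in I_{k+2}$, then $I_k\subset[1,m/2]$ and $\ell_m\le t_k$. Consequently, the design belongs to $\mathcal D(\ell)$ provided that, for some $\varepsilon>0$,

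$$
\sum_{i\in I_k}\xi_i^2=\varepsilon t_k\quad\text{for all }k.
\tag{13}
$$

In each case we shall construct a random sequence $(\xi_i)$ that always satisfies (13). We shall also construct error sequences $(e_i^\nu)$ in the given class, independent of $(\xi_i)$, such that

$$
\text{the laws of }(\xi_iu_\nu+e_i^\nu)_{i\ge1},\ \nu=0,1,\text{ are not mutually singular.}
\tag{14}
$$

These errors are assigned to the even rows. The odd rows receive independent errors with one law common to both hypotheses. This law is $N(0,\Sigma)$ in cases (a)–(c), and the law constructed in Step 5 in case (d). The laws $\mathsf P_0,\mathsf P_1$ of the entire observed sequence are then not mutually singular.

This suffices. For a consistent estimator, conditioning on $(\xi_i)$ and dominated convergence would give $\widehat X_m\to X^{(\nu)}$ in $\mathsf P_\nu$-probability. Along a subsequence, the convergence would be almost sure under both laws. The two laws would then be mutually singular.

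*3. Case* (a). It is enough to treat Gaussian errors. For $i\in I_k$ put $v_i=\varepsilon t_k2^{-k}$, with $\varepsilon$ so small that all $v_i\le1/2$. Let $\xi_i=\pm\sqrt{v_i}$ with independent symmetric signs. Then (13) holds. Comparison of the blocks $I_k$ and $I_{k+3}$ shows that, for $1\le q<\infty$,

$$
\sum_iv_i^q\le\mathrm{const}\sum_m(\ell_m/m)^q.
\tag{15}
$$

Let $\sigma^2=u_\nu\Sigma^+u_\nu^\top$, where $\Sigma^+$ is the pseudoinverse. Since $u_\nu^\top u_\nu\le\Sigma$, we have $\sigma^2\le1$. With respect to $N(0,\Sigma)$, the law of $\xi_iu_\nu+e_i^\nu$ has the positive density

$$
y\mapsto\exp(-\sigma^2v_i/2)\cosh\big(\sqrt{v_i}\,u_\nu\Sigma^+y^\top\big).
$$

The second moment of this density is

$$
\cosh(\sigma^2v_i)\le\exp(v_i^2/2).
\tag{16}
$$

By (15), $\sum v_i^2<\infty$. Theorem 5.2 shows that both laws in (14) are equivalent to the law of pure noise.

*4. Cases* (b) *and* (c). Keep the same $v_i$ and $\xi_i$. Put $\pi_i=v_i^{r/(r-1)}$ in case (b), and $\pi_i=2^{-i}$ in case (c). Then $\pi_i\le1/2$ and $\sum\pi_i<\infty$. Take the following variables, independent of one another and of $(\xi_i)$:

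* $\xi_i'$, with the same law as $\xi_i$;
* $\omega_i$, equal to each of $\pm\sqrt{v_i/\pi_i}$ with probability $\pi_i/2$, and to zero otherwise;
* $\gamma_i$, with law $N(0,\Sigma-v_i\Omega)$.

Define

$$
e_i^\nu=\xi_i'u_{1-\nu}+\omega_iu_\nu+\gamma_i.
$$

These rows have mean zero and covariance matrix $\Sigma$. Also $\mathsf E|\omega_i|^{2r}=v_i^r\pi_i^{1-r}\le1$. Hence $(e_i^\nu)\in\mathcal E_r$.

All the $\omega_i$ vanish with probability $\prod(1-\pi_i)>0$. Conditionally on this event, both sequences in (14) have the law of $(\xi_iu_0+\xi_i'u_1+\gamma_i)_{i\ge1}$. This proves (14).

*5. Case* (d). Put

$$
\beta_k=t_k^{r/2}2^{-k/2},\qquad\mu_k=2^{-k}/\beta_k.
$$

Summing the convergent series from (d) over the blocks $I_{k+3}$ shows that $\sum\beta_k<\infty$. Also $\mu_k\le\mu_kt_k\le\mu_kt_k^r=\beta_k$. Choose $\varepsilon>0$ so that $v:=\varepsilon\sum_k\mu_kt_k\le1$.

Let $P^0_{ik}$ and $P^1_{ik}$ be Poisson variables with mean $\mu_k$, and let $\gamma_i$ have law $N(0,\Sigma-v\Omega)$, all of them independent. Under both hypotheses, use the errors

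$$
e_i=\gamma_i+\sum_{k\ge0}\sqrt{\varepsilon t_k}\,\big[(P^0_{ik}-\mu_k)u_0+(P^1_{ik}-\mu_k)u_1\big].
\tag{17}
$$

The series converges almost surely and in $L^2$. The rows $e_i$ are independent and identically distributed, with mean zero and covariance matrix $\Sigma$. Since $2\le2r<4$,

$$
\mathsf E|P^\nu_{ik}-\mu_k|^{2r}\le\mathsf E(P^\nu_{ik}-\mu_k)^2+\mathsf E(P^\nu_{ik}-\mu_k)^4\le\mathrm{const}\cdot\mu_k.
$$

As $\sum\mu_kt_k^r<\infty$, Theorem 5.1 gives $(e_i)\in\mathcal I_r$.

For each $k$, independently choose an index $\iota_k$ uniformly from $I_k$. Put $\xi_{\iota_k}=\sqrt{\varepsilon t_k}$, and let all other $\xi_i$ be zero. Then (13) holds. Adding the signal $\xi_iu_\nu$ to (17) amounts to increasing $P^\nu_{\iota_k,k}$ by one for every $k$.

If $P$ is Poisson with mean $\mu$, the law of $P+1$ has density $y\mapsto y/\mu$ with respect to the law of $P$. Hence the modification at level $k$ has density

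$$
\Lambda_k^\nu=\frac1{2^k\mu_k}\sum_{i\in I_k}P^\nu_{ik},\qquad
\operatorname{Var}\Lambda_k^\nu=\frac1{2^k\mu_k}=\beta_k.
$$

By Theorem 5.2, the modified array of all Poisson and Gaussian variables has density $\Lambda^\nu=\prod_k\Lambda_k^\nu$ with respect to the unmodified array. Under the unmodified law, $\Lambda^0$ and $\Lambda^1$ are independent and have mean one. They are therefore both positive with positive probability, and the two modified laws are not mutually singular.

The observations are obtained from either array by the same measurable map (17). Thus (14) holds. ∎

### Proof of Theorem 4.4

We use the rows constructed in Steps 1 and 2 of the preceding proof. For each $h\ge0$, independently choose $k_h$ uniformly from $I_h$. For $i\in I_{k_h}$, put $\xi_i=\pm2^{-k_h/4}$ with independent symmetric signs. Let all other $\xi_i$ be zero.

Then $\sum_{i\in I_{k_h}}\xi_i^2=2^{k_h/2}$. By (12), $\lambda_m/\sqrt m$ is bounded away from zero on the blocks $I_{k_h+2}$ for large $h$. Hence $\sum(\lambda_m/m)^2=\infty$ for every realization.

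Consider the rows $\xi_iu_\nu+e_i^\nu$ with $i\in\bigcup_{k\in I_h}I_k$. Their joint density with respect to pure noise is an average of $2^h$ independent positive variables of mean one. By (16), each of these variables has second moment at most $\exp(2^k\cdot2^{-k}/2)<2$. The variance of the density is thus at most $2^{-h}$.

By Theorem 5.2, both laws in (14) are equivalent to the law of pure noise. The argument at the end of Step 2 now excludes a consistent estimator. ∎

## 5. Auxiliary results

### 5.1. Two classical theorems

**Theorem 5.1** (von Bahr–Esseen and Rosenthal; see [14, Chapter 2]). *Let $\xi_i$ be independent random variables with mean zero. Then*

$$
\mathsf E\Big|\sum\xi_i\Big|^q\le2\sum\mathsf E|\xi_i|^q,\qquad1\le q\le2,
$$

*and, with a constant depending only on $q$,*

$$
\mathsf E\Big|\sum\xi_i\Big|^q\le\mathrm{const}\Big[\sum\mathsf E|\xi_i|^q+\Big(\sum\mathsf E\xi_i^2\Big)^{q/2}\Big],\qquad q\ge2.
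$$

**Theorem 5.2** (a consequence of Kakutani's theorem [9]). *For each $k$, let a probability measure $\mathsf Q_k$ have density $\Lambda_k$ with respect to a probability measure $\mathsf P_k$. Suppose that $\sum_k\operatorname{Var}_{\mathsf P_k}\Lambda_k<\infty$. Then $\bigotimes\mathsf Q_k$ has density $\prod\Lambda_k$ with respect to $\bigotimes\mathsf P_k$. If every $\Lambda_k$ is positive, the two product measures are equivalent.*

### 5.2. Choice of weights

**Lemma 5.3.** *Let $1\le s\le2$. Suppose that $\sum(\ell_m/m)^{s/(s-1)}=\infty$ if $s>1$, or that $\sup\ell_m/m=\infty$ if $s=1$. Then there are $z_m>0$ with $\sum z_m\ell_m/m=\infty$ such that the decreasing weights $w_i=\sum_{k\ge i}z_k/k$ satisfy $\sum w_i^s<\infty$. For every design,*

$$
\lambda_{\min}(A_0^\top WA_0)\ge\sum_{k\le m}z_k\lambda_k/k.
$$

*In particular, the left side tends to infinity for designs in $\mathcal D(\ell)$.*

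*Proof.* By the uniform boundedness principle, there is a positive sequence with $\sum z_m^s<\infty$ and $\sum z_m\ell_m/m=\infty$. The dual Hardy inequality [7, Theorem 331] gives $\sum w_i^s\le s^s\sum z_m^s$; for $s=1$ this is an identity. Finally, in Loewner's order,

$$
A_0^\top WA_0\ge\sum_{k\le m}\frac{z_k}k\sum_{i\le k}a_i^{0\top}a_i^0.\qquad∎
$$

### 5.3. A maximal inequality

**Lemma 5.4.** *Let $y_1,\dots,y_N$ be independent random rows of length $p$, and let $f_1,\dots,f_N$ be losses. With a constant depending only on $p$,*

$$
\mathsf E\sup_{\|x\|=1}\Big|\sum_i\big(f_i(y_ix)-\mathsf Ef_i(y_ix)\big)\Big|
\le\mathrm{const}\Big(\sum_i\mathsf Ef_i(\|y_i\|)^2\Big)^{1/2}.
$$

*Proof.* Consider the functions $(i,y)\mapsto f_i(yx)$, indexed by unit vectors $x$. They have the envelope $\Phi(i,y)=f_i(\|y\|)$.

For a fixed triple $(i,y,t)$, the set $\{x:f_i(yx)>t\}$ is empty, is the whole space, or has the form $\{x:|yx|>b\}$. Membership of $k$ triples in a subgraph is therefore determined by the position of $x$ relative to at most $2k$ hyperplanes. This gives $O(k^p)$ patterns. The class is thus VC-subgraph, with index bounded in terms of $p$.

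By [19, Theorem 2.6.7], for every probability measure $\mathsf Q$ and $0<\epsilon<1$, its covering number in $L^2(\mathsf Q)$ at radius $\epsilon\|\Phi\|_{L^2(\mathsf Q)}$ is at most $(\kappa/\epsilon)^\kappa$, where $\kappa$ depends only on $p$.

Symmetrize, and apply the entropy bound for Rademacher sums [19, Corollary 2.2.8] conditionally on the $y_i$. The conditional expectation of the symmetrized supremum is at most $\mathrm{const}\,\big(\sum_if_i(\|y_i\|)^2\big)^{1/2}$. Jensen's inequality completes the proof. ∎

### 5.4. The effect of an arbitrary design on a bounded loss

**Lemma 5.5** (compare [2]). *Let $g_1,\dots,g_N$ be rows of length $p$, and let $K\ge1$. Let $\Gamma$ be the set of indices $i$ for which there is $x_i\in\mathbb R^p$ with*

$$
|g_ix_i|>1,\qquad\sum_l\min\{1,(g_lx_i)^2\}\le K.
$$

*Then $|\Gamma|\le8pK$.*

*Proof.* Retain each index of $\Gamma$ independently with probability $1/(2K)$. Call a retained index $i$ *isolated* if the sum of $\min\{1,(g_lx_i)^2\}$ over the other retained indices is less than 1. By Markov's inequality, each $i\in\Gamma$ is retained and isolated with probability at least $1/(4K)$.

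For an isolated $i$, the number $(g_ix_i)^2$ exceeds half of the sum of $(g_lx_i)^2$ over all retained $l$. Consider the orthogonal projector onto the column space of the matrix of retained rows. Its diagonal entry at an isolated index must exceed $1/2$, and its trace is at most $p$. Thus at most $2p$ indices are isolated. Taking expectations gives $|\Gamma|/(4K)\le2p$. ∎

**Lemma 5.6.** *Assume* (G.1) *and* (G.2). *Let $\rho(y)=y^2/(1+y^2)$, $t\ge1$, and*

$$
R(x)=\sum_{i\le N}\min\{1,(c_i^0x/t)^2\}.
$$

*There is a random variable $\zeta\ge0$ such that, for all unit vectors $x$,*

$$
\sum_{i\le N}\big[\rho(c_ix/t)-\rho(\tilde c_ix/t)\big]\ge\tfrac12R(x)-\zeta(1+R(x)),
$$

*and*

$$
\mathsf E\zeta\le\mathrm{const}\cdot\log(2N)\big(t^{-1}+\sqrt N\,t^{-2}\big).
$$

*The constant depends only on $p$ and $\Sigma$.*

*Proof.* Put

$$
\Delta(\theta,y)=\rho(\theta+y)-\rho(\theta)-\rho(y)=\int_0^\theta\!\!\int_0^y\rho''(a+b)\,db\,da.
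$$

The derivatives $\rho'$ and $\rho'''$ are bounded, and $\rho''(0)=2$. Hence

$$
|\Delta(\theta,y)|\le\mathrm{const}\,|y|,\qquad
|\Delta(\theta,y)-2\theta y|\le\mathrm{const}\,(\theta^2|y|+|\theta|y^2).
\tag{18}
$$

Write $\theta_i=c_i^0x/t$ and $y_i=\tilde c_ix/t$. Since $\sum\rho(\theta_i)\ge R(x)/2$, it remains to bound $\sum\Delta(\theta_i,y_i)$.

Fix $K\ge1$, and take $\Gamma$ from Lemma 5.5 for the rows $c_i^0/t$. In the $N\times p$ matrix $C_0$, replace the rows indexed by $\Gamma$ with zeros. Let $\Pi$ be the orthogonal projector onto the column space of the resulting matrix. This projector is nonrandom, and $\operatorname{tr}\Pi\le p$.

Suppose that $R(x)\le K$. Then $|\theta_i|\le1$ for $i\notin\Gamma$. The vector with coordinates $\theta_i\mathbf 1_{\{i\notin\Gamma\}}$ thus has squared norm at most $K$, and it lies in the range of $\Pi$. In particular, $\theta_i^2\le K\Pi_{ii}$ for $i\notin\Gamma$.

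Use the first bound of (18) on $\Gamma$ and the second outside $\Gamma$. We get

$$
\Big|\sum_i\Delta(\theta_i,y_i)\Big|\le\mathrm{const}\bigg[
\frac1t\sum_{i\in\Gamma}\|\tilde c_i\|
+\frac{\sqrt K}t\|\Pi\widetilde C\|_F
+\frac Kt\sum_i\Pi_{ii}\|\tilde c_i\|
+\frac{\sqrt K}{t^2}\sum_i\sqrt{\Pi_{ii}}\,\|\tilde c_i\|^2\bigg].
$$

The right side does not depend on $x$; denote it by $K\zeta^{(K)}$. We have

$$
|\Gamma|\le8pK,\qquad
\mathsf E\|\Pi\widetilde C\|_F^2=\operatorname{tr}\Pi\cdot\operatorname{tr}\Sigma,\qquad
\sum_i\sqrt{\Pi_{ii}}\le\sqrt{pN}.
$$

Therefore $\mathsf E\zeta^{(K)}\le\mathrm{const}\,(t^{-1}+\sqrt N\,t^{-2})$.

For a given $x$, let $K$ be the smallest of the numbers $1,2,4,\dots$ that is at least $R(x)$. Then $K\le2(1+R(x))$ and $K<2N$. The assertion holds with $\zeta=2\sum_K\zeta^{(K)}$, the sum being taken over those of the numbers $1,2,4,\dots$ that are less than $2N$. ∎

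## Concluding remarks

Theorem 4.1 identifies all lower bounds on $\lambda_{\min}(A_0^\top A_0)$ that make model (1) consistently estimable under the moment assumptions of [17]. Neither the rank condition (G.3) nor a bound on the condition number is needed. In cases (a)–(c), deterministic row weights and one eigenvalue decomposition attain the limit. The comparison estimator used in case (d) serves to prove existence, and we make no claim about its performance at practical sample sizes. Both constructions use the order of the rows.

Apart from the Gaussian case, necessity concerns a class of error laws. For a particular non-Gaussian law, slower growth may suffice, and we have not determined the criterion for each fixed law. We also do not know whether case (d) remains valid for arbitrary designs when $\Sigma$ is known only up to a scalar factor.

## Bibliography

1. T. T. Cai and A. Zhang, *Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics*, Ann. Statist. **46** (2018), 60–89.
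2. K. L. Clarkson, R. Wang, and D. P. Woodruff, *Dimensionality reduction for Tukey regression*, Proc. 36th International Conference on Machine Learning, 2019; arXiv:1905.05376.
3. L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, *Sub-Gaussian mean estimators*, Ann. Statist. **44** (2016), 2695–2725.
4. H. Drygas, *Weak and strong consistency of the least squares estimators in regression models*, Z. Wahrsch. Verw. Gebiete **34** (1976), 119–127.
5. P. Gallo, *Consistency of regression estimates when some variables are subject to error*, Commun. Statist. Theor. Meth. **11** (1982), 973–983.
6. L. J. Gleser, *Estimation in a multivariate "errors in variables" regression model: Large sample results*, Ann. Statist. **9** (1981), 24–44.
7. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
8. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York, 2003.
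9. S. Kakutani, *On equivalence of infinite product measures*, Ann. of Math. **49** (1948), 214–224.
10. A. Kukush and S. Van Huffel, *Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$*, Metrika **59** (2004), 75–97.
11. T. L. Lai, H. Robbins, and C. Z. Wei, *Strong consistency of least squares estimates in multiple regression II*, J. Multivariate Anal. **9** (1979), 343–361.
12. A. Mikusheva and L. Sun, *Inference with many weak instruments*, Rev. Econom. Stud. **89** (2022), 2663–2686.
13. Y. Okazaki and H. Sato, *Distinguishing a sequence of random variables from a random translate of itself*, Ann. Probab. **22** (1994), 1092–1096.
14. V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.
15. O. Reiersøl, *Identifiability of a linear relation between variables which are subject to error*, Econometrica **18** (1950), 375–389.
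16. R. Rigobon, *Identification through heteroskedasticity*, Rev. Econom. Statist. **85** (2003), 777–792.
17. S. V. Shklyar, *Conditions for the consistency of the total least squares estimator in an errors-in-variables linear regression model*, Theory Probab. Math. Statist. **83** (2011), 175–190.
18. S. Shklyar, *Consistency of the total least squares estimator in the linear errors-in-variables regression*, Mod. Stoch. Theory Appl. **5** (2018), 247–295; arXiv:1810.09667.
19. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
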